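# The Curl on MDPs: Potential Shaping and the Arithmetic of Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

Potential shaping has zero curl: it assigns equal returns to two-step trajectories with the same endpoints. The converse is known for diamond-complete transition graphs. We ask whether the converse can depend on the discount factor $\gamma$, and determine exactly how it can. We grade graphs by their *link diameter* $D$, with $D\le1$ being diamond-completeness. Curl-free rewards are potential shaping on every finite graph of link diameter at most $D$ if and only if $1/\gamma$ is not an algebraic integer whose conjugates all have modulus at most $D$. Thus $\gamma=0.99$ works for every finite $D$, while $\gamma=1/2$ fails on a seven-state graph with $D=2$. For approximate tests and infinite graphs, the sharp condition is $\gamma D<1$. We also give sharp bounds on the length of the trajectory comparisons needed to remove the exceptions.

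## 1 Introduction

Reward functions that differ by potential shaping have the same optimal policies (Ng, Harada, and Russell 1999). To compare a learned reward with a reference, or to audit a hand-made bonus, one therefore needs a way to recognize potential shaping.

Jenner, van Hoof, and Gleave (2022) supplied a local test. They defined a discounted *curl*, which compares two-step trajectories with common endpoints. They proved that curl-free rewards are potential shaping when the transition graph is *diamond-complete*, meaning that any two transitions out of a state can be brought back together in one further step.

This hypothesis does not involve the discount factor, and the analogy with vector calculus suggests that only the shape of the graph should matter. We ask whether that is so: **for which discount factors is every curl-free reward potential shaping?**

The answer is number-theoretic. Suppose that any two transitions out of a state are joined by a chain of at most $D$ diamonds. On finite graphs of this kind, the test can fail exactly when $1/\gamma$ is a root of a monic integer polynomial with all its roots in the disc $|z|\le D$. For $D=1$ no such $\gamma\in(0,1)$ exists, which recovers the known theorem. For $D\ge2$ the exceptions are countable and dense in $[1/D,1)$, yet they never include $0.9$, $0.95$ or $0.99$.

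The results come in two parts. Section 4 classifies all the ways in which the curl test can depend on $\gamma$. Section 5 treats rewards whose curl is only small, and comparisons of longer trajectories. Proofs are in the appendix.

## 2 Related work

**Potential shaping.** The closest work is that of Jenner, van Hoof, and Gleave (2022), whose definitions we use. To our knowledge, diamond-completeness is the only sufficient condition previously given for their curl test. They also derive potential shaping from comparisons of all finite lengths, provided some state with a self-loop reaches every state. Cao, Cohen, and Szpruch (2021) and Skalse et al. (2023) describe the ambiguity in rewards left by data such as policies and trajectory comparisons. Zhang, Tang, and Lan (2026) decompose temporal-difference errors into a discounted gradient and an orthogonal residual.

**Twisted cohomology.** Gluing a square into each diamond gives a cell complex. Curl-free rewards modulo gradients are its first cohomology with coefficients twisted by $\gamma$. Two ideas from topology guide us.

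First, our links are the ascending links of Bestvina and Brady (1997). Connectivity of this kind is known to constrain where twisted cohomology can jump, through the invariants of Bieri, Neumann, and Strebel (1987); see Papadima and Suciu (2010) and Suciu (2021). The integrality step in Theorem 1 is an elementary instance of that principle. Second, the twisted cohomology of a mapping torus detects the eigenvalues of its monodromy (Milnor 1968), and our linear systems are discrete versions of mapping tori.

What we add is the exact role of the link diameter, a realization by transition graphs (where one cannot choose which squares to fill), and the quantitative results of Section 5. Without discounting, the same squares occur in path homology (Grigor'yan et al. 2012), for which Bai, Li, and Yau (2026) give a sharp local vanishing criterion on undirected graphs.

## 3 Preliminaries

### 3.1 Calculus on transition graphs

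A *transition graph* $G$ has states $\mathcal S$, actions $\mathcal A$ and allowed transitions $\mathcal T\subseteq\mathcal S\times\mathcal A\times\mathcal S$. Every state has an outgoing transition. The graph is *deterministic* if each state-action pair has at most one next state. We treat $\gamma\in(0,1)$ as a parameter.

Rewards $R:\mathcal T\to\mathbb R$ and potentials $\Phi:\mathcal S\to\mathbb R$ are always bounded. The return of a trajectory $\tau$ is $\int_\tau R=\sum_i\gamma^iR(s_i,a_i,s_{i+1})$. *Potential shaping* is a reward of the form
$$(\operatorname{grad}\Phi)(s,a,s')=\gamma\Phi(s')-\Phi(s).$$
Its return over $k$ steps telescopes to $\gamma^k\Phi(s_k)-\Phi(s_0)$. It is therefore *conservative*: all infinite trajectories from a given state have the same return.

A *diamond* is a pair $(\sigma,\tau)$ of two-step trajectories with the same first state and the same last state. The *curl* of $R$ on this diamond is $\int_\sigma R-\int_\tau R$. Gradients are curl-free.

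### 3.2 Algebraic numbers

The *conjugates* of an algebraic number are the complex roots of its minimal polynomial over $\mathbb Q$, including the number itself. An *algebraic integer* is a root of a monic integer polynomial, or equivalently an eigenvalue of an integer matrix. A rational algebraic integer is an ordinary integer.

## 4 Exceptional discount factors

We measure the failure of the curl test by counting the rewards that it wrongly accepts.

**Definition.** The *defect* of a finite transition graph $G$ is the function
$$h_G(\gamma)=\dim\ker(\operatorname{curl})-\dim\operatorname{im}(\operatorname{grad}),\qquad \gamma\in(0,1).$$

### 4.1 A seven-state example

Take states $\mathbb Z/7$, actions $\{0,1,2\}$ and transitions $s\to2s+a$. Two steps lead to $4s+2a+b$. Since $0\le2a+b\le6$, two action sequences form a diamond exactly when they give the same integer $2a+b$.

Let the reward be the action taken, $R=a$. At $\gamma=1/2$ the two-step return is $(2a+b)/2$, so $R$ is curl-free. But always playing $0$ earns $0$, and always playing $2$ earns $4$. So $R$ is not potential shaping, and adding it can change optimal policies.

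At every other discount factor, the test is valid on this graph. Let $R$ be curl-free. Shaping by the value function of action $0$ lets us assume $R(s,0)=0$. Put $f(s)=R(s,2)$. The diamonds give
$$R(s,1)=\gamma f(2s),\qquad f=\gamma Tf,\quad\text{where }(Tf)(s)=f(2s)+f(2s+1).$$
Now $(T^3f)(s)=f(s)+\sum_xf(x)$, so $T^3$ has only the eigenvalues $1$ and $8$. Hence $R=0$ unless $\gamma=1/2$.

### 4.2 Links and the classification

In the example, actions $0$ and $2$ cannot be completed to a diamond, but each forms a diamond with action $1$. The following definition records such chains.

**Definition.** The *link* of a state $s$ is the undirected graph whose vertices are the transitions out of $s$. Two of them are adjacent if their next states have a common successor. The *link diameter* of $G$ is the supremum of the diameters of its links.

Diamond-completeness says that the link diameter is at most $1$. The example has link diameter $2$. For an integer $D\ge1$, put
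$$E_D=\{\gamma\in(0,1): 1/\gamma\text{ is an algebraic integer with all conjugates of modulus}\le D\}.$$

**Theorem 1.** *Let $h:(0,1)\to\mathbb Z_{\ge0}$.*

1. *$h$ is the defect of a finite transition graph if and only if it equals its minimum outside a finite set of algebraic numbers, and takes equal values at conjugate numbers.*
2. *$h$ is the defect of a finite transition graph of link diameter at most $D$ if and only if it vanishes outside a finite subset of $E_D$, and takes equal values at conjugate numbers.*

*In both cases the graph can be chosen deterministic and strongly connected.*

Two consequences of part 2 answer our question directly.

**Corollary 2.** *Fix $\gamma\in(0,1)$. Every curl-free reward is potential shaping*

- *on all finite graphs of link diameter at most $D$, if and only if $\gamma\notin E_D$;*
- *on all finite graphs with connected links, if and only if $1/\gamma$ is not an algebraic integer.*

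The only rational members of $E_D$ are $1/2,\dots,1/D$. At $\gamma=0.99$, complete links can therefore be replaced by connected links in the finite case of the known theorem. Some hypothesis is still needed: part 1 gives a strongly connected graph on which the test fails at $0.99$ and nowhere else.

The conjugates matter. The discount factor $(\sqrt5-1)/2\approx0.62$ is exceptional already for $D=2$. The nearby value $1/(3-\sqrt2)\approx0.63$ first becomes exceptional at $D=5$, because of the conjugate $3+\sqrt2$.

### 4.3 Linear systems

Our constructions are linear control systems on a grid that wraps around. Let $M$ be an invertible rational $r\times r$ matrix, let $K\ge1+\max|M_{ij}|$ be an integer, and let $C\subset\mathbb R^r$ be a compact convex set containing $0$. Put
$$P=C+[-K,K]^r,\qquad \mathcal A=P\cap(\mathbb Z^r+M\mathbb Z^r).$$
For a large prime $q$, let $G(M,P,q)$ have states $(\mathbb Z/q)^r$, the finite action set $\mathcal A$, and transitions $s\to Ms+a \pmod q$. For a real row vector $v$, define $R_v(s,a,s')=v\cdot a$.

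**Proposition 3.** *For all sufficiently large primes $q$, the graph $G(M,P,q)$ is strongly connected, and for every $\gamma\in(0,1)$,*
$$\ker(\operatorname{curl})=\operatorname{im}(\operatorname{grad})\oplus\{R_v:\gamma vM=v\}.$$
*In particular, its defect is $\dim\ker(I-\gamma M)$.*

So the test fails exactly when discounting cancels the growth of an unstable mode. Before wrapping, $R_v$ is the gradient of the unbounded function $x\mapsto v\cdot x/\gamma$. Wrapping preserves the local identities but makes this function multivalued.

## 5 Approximate and longer comparisons

### 5.1 Rewards with small curl

For $D\ge2$, the set $E_D$ contains $D^{-j/l}$ for all integers $1\le j\le l$, so it is dense in $[1/D,1)$. One should expect the exact guarantee to be fragile in that range. To make this precise, write
$$\operatorname{dist}(R)=\inf_\Phi\|R-\operatorname{grad}\Phi\|_\infty .$$

**Theorem 4.** *If $\gamma D<1$, then on every finite or infinite transition graph of link diameter at most $D$,*
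$$\operatorname{dist}(R)\le\frac{D}{2(1-\gamma D)}\,\|\operatorname{curl}R\|_\infty ,$$
*and the constant is optimal.*

*If $\gamma D\ge1$, no constant works for all finite graphs of link diameter at most $D$. Moreover, some infinite graph of link diameter at most $D$ has a curl-free reward that is not conservative.*

For $D=1$, this gives a sharp quantitative form of the diamond-completeness theorem.

### 5.2 Longer trajectories

Longer comparisons repair both problems. For $k\ge2$, let $\varepsilon_k(R)$ be the largest difference in return between two $k$-step trajectories with the same first state and the same last state. Then $\varepsilon_2(R)=\|\operatorname{curl}R\|_\infty$. Appending a common continuation shows that $\varepsilon_k$ also bounds all shorter comparisons.

**Theorem 5.** *Let $G$ be a finite transition graph with $n$ states and connected links. If $\theta=(n-1)\gamma^{k-1}<1$, then*
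$$\operatorname{dist}(R)\le\frac{n}{2(1-\theta)}\,\varepsilon_k(R).$$
*In particular, comparisons of length $k\ge1+\log n/\log(1/\gamma)$ certify potential shaping. This is sharp in two senses.*

1. *If $\gamma\in E_D$, there is a constant $c$ such that, for every $k$, some graph with at most $c^k$ states and link diameter at most $D$ has a non-conservative reward with $\varepsilon_k=0$. For $\gamma=1/D$, at most $2D^k$ states are needed.*
2. *For fixed $\gamma$, the factor $n$ cannot be replaced by $o(n)$, however large $k$ is.*

The required length is thus at most about the effective horizon $1/(1-\gamma)$ times $\log n$. Without connected links, it can be linear in $n$.

**Proposition 6.** *On a strongly connected finite graph with $n$ states, $\varepsilon_{n+1}(R)=0$ implies that $R$ is potential shaping. For every $n\ge3$ and every $\gamma$, the length $n+1$ cannot be reduced.*

## 6 Conclusion

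Whether the curl recognizes potential shaping depends on the discount factor as well as on the graph. We have classified this dependence for finite graphs and shown that the link diameter determines which exceptions are possible. The exact guarantee extends far beyond diamond-completeness, but it is uniformly stable only when $\gamma D<1$. With connected links, comparisons of logarithmic length remove the exceptions.

Our constructions can have many states and actions. It remains open which defects occur with a bounded number of actions, and how small a graph with a prescribed defect can be.

## A Proofs

### A.1 Normalizations

We use two standard ways of shaping by a value function. Neither changes the curl, $\varepsilon_k$ or $\operatorname{dist}$.

**Following a policy.** Choose a transition $t_s$ out of each state $s$. If $V(s)$ is the return of following these transitions from $s$, then $R+\operatorname{grad}V$ vanishes on every $t_s$. A potential whose gradient vanishes on every $t_s$ satisfies $\|\Phi\|_\infty\le\gamma\|\Phi\|_\infty$, so it is zero. Thus $\operatorname{grad}$ is injective, and on a finite graph
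$$h_G(\gamma)=\dim N(\gamma),\qquad N(\gamma)=\{R:\operatorname{curl}R=0,\ R(t_s)=0\text{ for all }s\}.$$
The equations defining $N(\gamma)$ have coefficients that are integer polynomials in $\gamma$. They therefore define a space $N(z)$ of complex rewards for every $z\in\mathbb C$.

**Minimizing returns.** If $V(s)$ is the infimum of the infinite returns from $s$, the Bellman equation shows that $R+\operatorname{grad}V$ is nonnegative and has infimum $0$ over the transitions out of each state. Let $m$ be its supremum. Constants are gradients, so
$$\operatorname{dist}(R)\le m/2.\tag{1}$$

For lower bounds, suppose two infinite trajectories from one state have returns differing by $\Delta$. Since gradients are conservative,
$$\operatorname{dist}(R)\ge(1-\gamma)\Delta/2.\tag{2}$$

### A.2 Linear systems

**Proof of Proposition 3.** Let $d$ be a common denominator of the entries of $M$. Take $q$ so large that it divides neither $d$ nor $\det(dM)$, and that no nonzero vector
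$$M(a-a')+(b-b'),\qquad a,a',b,b'\in\mathcal A,\tag{3}$$
vanishes modulo $q$. Distinct actions then lead to distinct states, so we may write $R(x,y)$ for the reward of a transition $x\to y$.

Every action permutes the finite state set, so it can be undone by repeating it. Undoing action $0$ and then applying action $e_i$ translates the state by $e_i$. Hence the graph is strongly connected.

We will twice use the following observation. If $x\in\mathbb Z^r$ and $y$ is obtained by rounding $Mx$ coordinatewise, then the choice of $K$ gives
$$y-Mx\in\mathcal A\quad\text{and}\quad y-M(x+e_i)\in\mathcal A.\tag{4}$$

*Step 1: the rewards $R_v$.* Let $\gamma vM=v$. If the action sequences $(a,b)$ and $(a',b')$ form a diamond, the vector (3) is zero. Multiplying it by $\gamma v$ shows that $R_v$ has zero curl on this diamond. Repeating action $0$ earns $0$, while repeating $e_i$ earns $v_i/(1-\gamma)$. So $R_v$ is a gradient only if $v=0$.

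*Step 2: a multivalued potential.* Let $R$ be curl-free. The states $y$ and $y+e_i$ have the common predecessor $M^{-1}y$, and they have a common successor by (4). Every common predecessor $x$ and common successor $z$ together give a diamond. So there is a number $\omega_i(y)$, independent of $x$ and $z$, with
$$R(x,y+e_i)-R(x,y)=\gamma\omega_i(y),\qquad R(y+e_i,z)-R(y,z)=-\omega_i(y).\tag{5}$$

For $i\ne j$, the state $M^{-1}y$ precedes all of $y$, $y+e_i$, $y+e_j$ and $y+e_i+e_j$. Therefore
$$\omega_i(y)+\omega_j(y+e_i)=\omega_j(y)+\omega_i(y+e_j).$$
It follows that there is $F:\mathbb Z^r\to\mathbb R$ with $F(y+e_i)-F(y)=\omega_i(y\bmod q)$. Each function $F(y+qe_i)-F(y)$ is unchanged by unit steps, so it is constant. Hence
$$F(y)=\Phi(y\bmod q)+w\cdot y$$
for a potential $\Phi$ and a row vector $w$.

*Step 3: lifting the transitions.* Put
$$\Sigma=\{(x,y)\in\mathbb Z^r\times\mathbb Z^r:y-Mx\in P\}.$$
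Each point of $\Sigma$ reduces modulo $q$ to a transition with action $y-Mx$. Every transition arises this way. Indeed, write its action as $y_0-Mx_0$ with $x_0,y_0\in\mathbb Z^r$. The points $(x_0+d\xi,\,y_0+dM\xi)$, for $\xi\in\mathbb Z^r$, have the same action, and their first coordinates cover all residues.

The set $\Sigma$ is connected under unit coordinate steps. For fixed $x$, its fibre is the union over $p\in C$ of the boxes $\mathbb Z^r\cap(Mx+p+[-K,K]^r)$. Each box is connected, and the boxes for $p$ and $p'$ intersect if $\|p-p'\|_\infty\le1/2$. Since $C$ is convex, the fibre is connected. By (4), the fibres over $x$ and $x+e_i$ share a point.

*Step 4: identifying $R$.* By (5), the function $R(x,y)-\gamma F(y)+F(x)$ is unchanged by unit steps in $\Sigma$. It therefore equals a constant $\kappa$, and
$$R(x,y)=\kappa+\gamma\Phi(y)-\Phi(x)+w\cdot(\gamma y-x)\quad\text{on }\Sigma.$$
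All other terms are bounded, so the last term is bounded. Every $x\in\mathbb Z^r$ occurs in $\Sigma$, with $y=Mx+O(1)$. This forces $\gamma wM=w$. The last term is then $\gamma w\cdot(y-Mx)=R_{\gamma w}$, and the other terms form a gradient. ∎

### A.3 The classification

Let $t,t'$ be adjacent in a link, and let the transitions $u,u'$ complete them to a diamond. Every $R\in N(z)$ satisfies
$$R(t')-R(t)=z\,\bigl(R(u)-R(u')\bigr).\tag{6}$$

The next lemma extends the diamond-filling argument of Jenner, van Hoof, and Gleave (2022). We need complex discount factors in order to control conjugates.

**Lemma 7.** *If a finite graph has link diameter at most $D$ and $|z|<1/D$, then $N(z)=0$.*

**Proof.** Let $R\in N(z)$. A *zigzag* of length $\ell$ is a sequence of pairs of transitions $(t_1,t_1'),\dots,(t_\ell,t_\ell')$ in which $t_i,t_i'$ start at the same state and $t_i',t_{i+1}$ end at the same state. Its *value* is $\sum_i(R(t_i')-R(t_i))$. Let $Z(\ell)$ be the largest modulus of the value of a zigzag of length at most $\ell$. Then $Z(\ell)\le2\ell\|R\|_\infty$.

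Replace each pair of a zigzag by the consecutive pairs along a shortest path in its link. This preserves the value and gives a zigzag of $L\le D\ell$ adjacent pairs. Complete its $i$-th pair to a diamond by $u_i,u_i'$. Then $u_i,u_i'$ end at the same state, and $u_i',u_{i+1}$ start at the same state.

Let $u_0'$ and $u_{L+1}$ be the chosen policy transitions at the starting states of $u_1$ and $u_L'$, respectively. Both have reward zero. Now
$$(u_0',u_1),\ (u_1',u_2),\ \dots,\ (u_L',u_{L+1})$$
is a zigzag with value $\sum_{i=1}^L(R(u_i)-R(u_i'))$. By (6), this proves $Z(\ell)\le|z|\,Z(D\ell+1)$.

Iterating $j$ times gives
$$Z(1)\le|z|^jZ(1+D+\dots+D^j)\le2(j+1)(|z|D)^j\|R\|_\infty\longrightarrow0.$$
For a transition $t$ out of $s$, the zigzag $(t_s,t)$ has value $R(t)$. So $R=0$. ∎

**Proof of Theorem 1.** *Necessity in part 1.* The space $N(z)$ is the kernel of a matrix over $\mathbb Z[z]$. Its dimension is determined by which minors vanish at $z$. These minors are integer polynomials. The dimension is therefore minimal outside a finite set of algebraic numbers, and it agrees at conjugate numbers, including complex ones.

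*Necessity in part 2.* Let $0\ne R\in N(\gamma)$. For each transition $t$ out of $s$, sum (6) along a path from $t_s$ to $t$ in the link. This gives $R=\gamma BR$ for an integer matrix $B$. So $1/\gamma$ is an algebraic integer.

Every conjugate $z$ of $\gamma$ has $N(z)\ne0$, so $|z|\ge1/D$ by Lemma 7. Hence $\gamma\in E_D$. In particular the minimum defect is zero, and part 1 gives the remaining claims.

*Sufficiency in part 1.* Let $b=\min h$. Choose a representative $\gamma_i\in(0,1)$ of each conjugacy class on which $h>b$. Let $M$ be block diagonal, with $h(\gamma_i)-b$ copies of the companion matrix of the minimal polynomial of $1/\gamma_i$. Minimal polynomials have simple roots, so Proposition 3 gives a deterministic, strongly connected graph with defect $h-b$. If there are no blocks, use a single state with one self-loop. In either case there are no parallel transitions.

To raise the defect by one, attach a cycle $s\to x\to y\to s$ with new states $x,y$ and a new action. A two-step trajectory that uses a new transition starts or ends at a new state. Its middle state is then determined by its endpoints, so it creates no new curl constraint. Thus $\ker(\operatorname{curl})$ gains three dimensions and $\operatorname{im}(\operatorname{grad})$ gains two. Do this $b$ times.

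*Sufficiency in part 2.* Now $b=0$, and we may assume $h\not\equiv0$. The matrix $M$ above is integral. It remains to choose $P$ so that the link diameter is at most $D$.

Suppose $1/\gamma_i$ has a conjugate $\mu$ with $|\mu|=D$. Then $\bar\mu=D^2/\mu$ is also a root of the minimal polynomial $f$. By irreducibility, $f(x)$ divides $x^{\deg f}f(D^2/x)$, so $D^2\gamma_i$ is a root of $f$. Both $D^2\gamma_i$ and $1/\gamma_i$ are at most $D$, which forces $\gamma_i=1/D$. Consequently
$$M=M_1\oplus DI,$$
where $M_1$ has spectral radius less than $D$. Either summand may be absent.

Choose a norm on the first summand in which $M_1$ has operator norm $\rho<D$, and let $B_L$ be its closed ball of radius $L$. Fix an admissible $K$ divisible by $D$, and take $C=B_L\times\{0\}$. The action set is then a product $\mathcal A_1\times\mathcal A_2$.

Actions $a,a'$ are adjacent in every link whenever $M(a'-a)\in\mathcal A-\mathcal A$. It suffices to join any two actions by $D$ such steps in each factor, allowing repetitions.

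- The set $\mathcal A_2$ is the integer box with coordinates in $[-K,K]$. Move each coordinate monotonically in integer steps of size at most $2K/D$. Multiplying such a step by $D$ gives an element of $\mathcal A_2-\mathcal A_2$.

- The set $\mathcal A_1$ contains every integer vector within sup-distance $1/2$ of $B_L$. So $\mathcal A_1-\mathcal A_1$ contains every integer vector $\xi$ of norm at most $2L$: round $\xi/2$ to an integer vector $g$, and use $g$ and $g-\xi$. Given $a,a'\in\mathcal A_1$, choose points of $B_L$ within distance $O(1)$ of them. Divide the segment between those points into $D$ equal parts and round the interior division points. This joins $a$ to $a'$ by $D$ steps of norm at most $2L/D+O(1)$, with constants independent of $L$. Their images under $M_1$ have norm at most $2L\rho/D+O(1)$, which is at most $2L$ for large $L$.

Fix such an $L$, and then take $q$ large enough for Proposition 3. ∎

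### A.4 Rewards with small curl

Let $G_{D,q}$ have states $\mathbb Z/q$, actions $\{0,\dots,D\}$ and transitions $s\to Ds+a$. The action sequences $(a,D)$ and $(a+1,0)$ form a diamond, so the link diameter is at most $D$.

**Proof of Theorem 4.** Let $\gamma D<1$ and $\varepsilon=\|\operatorname{curl}R\|_\infty$. Normalize by minimizing returns, so that $0\le R\le m$. Adjacent transitions then have rewards differing by at most $\gamma m+\varepsilon$. The infimum at each state is $0$, so
$$m\le D(\gamma m+\varepsilon).$$
Together with (1), this proves the bound.

For optimality, take $R=a$ on $G_{D,q}$ with $q=D^2+D+1$. Its diamonds are exactly the integer solutions of $Da+b=Da'+b'$. Hence $\|\operatorname{curl}R\|_\infty=1-\gamma D$. Applying (2) to the constant actions $0$ and $D$ gives $\operatorname{dist}(R)\ge D/2$.

Now let $\gamma D\ge1$. Put $w_0=1$ and
$$w_{i+1}=\frac{w_i}{\gamma\lambda_{i+1}},\qquad
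\lambda_{i+1}=\begin{cases}1&\text{if }w_i/\gamma\le D,\\ D&\text{otherwise.}\end{cases}$$
All $w_i$ lie in $[1,D]$. So for any $\eta>0$ there are $j<l$ with $|w_j-w_l|\le\eta$.

Arrange copies of $\mathbb Z/q$, indexed by $j+1,\dots,l$, in a cycle, again with $q=D^2+D+1$. In layer $i$, action $a\in\{0,\dots,D\}$ earns $w_ia$ and moves $s$ to $\lambda_is+a$ in the next layer $i^+$. The diamonds are given by $\lambda_{i^+}(a-a')=b'-b$. Consecutive actions are therefore adjacent, and the curl is
$$(a-a')\,(w_i-\gamma\lambda_{i^+}w_{i^+}).$$
This vanishes except in layer $l$, where its modulus is at most $D\eta$. But (2) still gives $\operatorname{dist}(R)\ge D/2$. So no uniform constant exists.

Finally, take states $\mathbb R$, actions $[0,1]$ and transitions $s\to s/\gamma+a$. Two actions are adjacent when they differ by at most $\gamma$, so the link diameter is at most $D$. The diamonds satisfy $a+\gamma b=a'+\gamma b'$. Thus $R=a$ is curl-free, and it is not conservative. ∎

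### A.5 Longer trajectories

**Proof of Theorem 5.** Consider two moves on trajectories of a fixed length from a fixed state:

- (A) pass to another trajectory with the same last state;
- (B) change only the last transition.

We claim that these moves connect all such trajectories. For length one, use (B). For the inductive step, note that all one-step extensions of a given trajectory are connected by (B). It therefore suffices to connect some extensions of any two trajectories related by a move.

For (A), append the same transition to both. For (B), connectedness of the link reduces us to the case where the last transitions are adjacent, and we append the transitions completing their diamond. In both cases the extensions are related by (A). This proves the claim.

Normalize $R$ by minimizing returns, and let $s$ have an outgoing transition of maximal reward $m$. Some $k$-step trajectory from $s$ has return $0$, and another has return at least $m$.

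Group the $k$-step trajectories from $s$ by their last state. There are at most $n$ groups, and returns within a group differ by at most $\varepsilon_k(R)$. By the claim, moves of type (B) connect the groups. Each such move changes the return by at most $\gamma^{k-1}m$. Following a simple path of groups gives
$$m\le n\,\varepsilon_k(R)+(n-1)\gamma^{k-1}m.$$
The bound follows from (1).

*Sharpness of the length.* For $\gamma\in E_D$, take $M$ and $P$ from the proof of Theorem 1, with $\gamma vM=v\ne0$. After $k$ steps from $s$, the state is $M^ks+\xi \pmod q$, where
$$\xi=\sum_{i<k}M^{k-1-i}a_i\in\mathbb Z^r.$$
The return of $R_v$ is $\gamma^{k-1}v\cdot\xi$. There is a constant $c_0$ such that any two possible values of $\xi$ differ by less than $c_0^k$ in each coordinate. By Bertrand's postulate, we can choose a prime $q>c_0^k$ with $q=O(c_0^k)$ to which Proposition 3 applies. The endpoints then determine $\xi$, so $\varepsilon_k(R_v)=0$. The graph has $q^r\le c^k$ states.

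For $\gamma=1/D$, the same argument applies to $R=a$ on $G_{D,q}$ with $q=1+D+\dots+D^k\le2D^k$, since $0\le\xi<q$.

*Sharpness of the factor $n$.* Take states $0,\dots,2N$ and one further state $*$, so that $n=2N+2$. Even states are absorbing, an odd state $i$ leads to $i-1$, $i$ and $i+1$, and $*$ leads to every numbered state. Consecutive numbered states have a common successor, so all links are connected.

Give the transition $*\to i$ reward $i$, and all other transitions reward $0$. From $i$, only states within distance $1$ of $i$ are reachable. So $\varepsilon_k(R)\le2$ for every $k$, while (2) gives $\operatorname{dist}(R)\ge(1-\gamma)N$. ∎

**Proof of Proposition 6.** On a simple directed cycle every reward is a gradient, by the policy normalization. Let $H$ be a maximal strongly connected subgraph, with at least one transition, on which $R$ is a gradient. Suppose $H\ne G$.

By strong connectivity, there is a nonempty path $\pi$ from some $x\in H$ to some $y\in H$ whose transitions lie outside $H$ and whose interior states are distinct and outside $H$. We allow $x=y$. After subtracting a gradient, $R$ vanishes on $H$ and on all of $\pi$ except possibly its first transition.

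Let $y=s_0,\dots,s_j=x$ be a simple path in $H$. There is a nonempty path $\alpha$ in $H$ from some $s_b$ to some $s_a$, with $a\le b$, whose interior states are distinct and avoid all the $s_i$. If $j=0$, take a simple cycle through $x$. Otherwise, split a simple path from $x$ to $y$ at its visits to the $s_i$, and take a piece along which the index decreases.

Let $\sigma$ be the path $s_a,\dots,s_b$. Let $\beta$ follow $s_b,\dots,s_j$, then $\pi$, then $s_0,\dots,s_a$. The trajectories $\alpha\sigma\beta$ and $\beta\sigma\alpha$ both run from $s_b$ to $s_a$ and have length $j+|\pi|+|\alpha|$. They visit $j+|\pi|+|\alpha|-1$ distinct states, so this length is at most $n+1$.

Each of them traverses $\pi$ exactly once, and they do so at different times. Since their returns agree and $0<\gamma<1$, the first transition of $\pi$ has reward $0$. This contradicts the maximality of $H$.

For sharpness, use the graph of Wielandt (1950): the cycle $1\to2\to\dots\to n\to1$ with one extra transition $n\to2$. Trajectories can separate only at $n$ and merge only at $2$. After deleting common initial and final segments, any nontrivial comparison therefore consists of two distinct trajectories of equal length from $n$ to $2$.

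There are exactly three trajectories from $n$ to $2$ of length at most $n$. Their lengths are $1$, $2$ and $n$, which are distinct for $n\ge3$. Hence every reward has $\varepsilon_n(R)=0$. The graph has $n+1$ transitions and $n$ states, so some reward is not a gradient. ∎
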